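\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

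\title{A Short Proof that Enhancing Implicit Regularization\\ Accelerates Sharpness Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Regularization Enhancement (IRE) multiplies an optimizer's step by $1+\kappa$ along the flat directions of the Hessian. The main theorem of Wang et al.\ (2024) says that stochastic sharpness-aware minimization (SAM) with radius $\rho$ tolerates every $\kappa\le1/\rho$, and then reduces the trace of the Hessian $1+\kappa$ times faster. We give a short, self-contained proof of this theorem, with the same error term and a slightly better failure probability. The proof rests on one recursion for the displacement from the manifold of minimizers, whose leading terms do not contain $\kappa$. It needs no earlier stability result for SAM and no smoothness theorem for the limiting map of gradient flow. The same recursion yields the companion result for average SAM. There we show that the published error term is too small in general, and we correct it.
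\end{abstract}

\section{Introduction}

An over-parameterized network has many global minimizers, and the optimizer decides which one is found. SAM \citep{foret} prefers flat ones: with batch size one, it drifts along the manifold of minimizers so as to decrease the trace of the Hessian \citep{wen}. With learning rate (LR) $\eta$ and perturbation radius $\rho$, this drift is only of order $\eta\rho^2$ per step.

\citet{wang} introduced IRE to speed up the drift. Their main guarantee (Theorem~5.6) is a $\Theta(1/\rho)$-fold acceleration of standard SAM. A companion result (Theorem~5.5) treats average SAM, in which the perturbation is random. Their proofs control the loss for average SAM and the distance to the minimizers for standard SAM. Each proof splits the trajectory into excursions and builds an auxiliary supermartingale on every excursion. Both use the $C^2$ regularity of the limiting map of gradient flow \citep{arora}. The proof for standard SAM also imports its two key stability estimates from \citet{wen}.

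\textbf{Our contributions} are the following.
\begin{itemize}[leftmargin=2em]
\item We prove the main theorem from first principles (Theorem~\ref{thm:std}). The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:std}. We expand the gradient once at the nearby minimizer, and observe that the normal part of the IRE term falls into the remainder. Squaring the resulting recursion and taking one exponential moment gives stability. The only estimate needed for the limiting map follows from Gr\"onwall's inequality.

\item The same lemmas handle average SAM in a few more lines (Theorem~\ref{thm:avg}). We recover the published stability bound and effective LR. We do not recover the published remainder $\cO(\eta^{3/2}\rho^2)$ on the whole stated range, because it is false there. We add two terms to it, and show by examples that neither can be dropped.
\end{itemize}

\subsection{Related works}

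\textbf{Dynamics near a manifold of minimizers.}
Following an optimizer through the limiting map of gradient flow is the method of \citet{li} and \citet{arora}, who derive the regularity of this map from \citet{falconer}. Exponential convergence of the flow near such a manifold is classical; see \citet{rebjock} for its history. Treating the distance to a manifold separately from a shadow sequence on it is also a known method. It is used by \citet{davis} for subgradient methods and by \citet{caporali} for Polyak-type step sizes.

\textbf{Sharpness-aware minimization.}
Apart from \citet{wang}, the closest work is \citet{wen}, which treats standard SAM with $\kappa=0$. Two ideas below come from there: the distance to the limiting point has negative drift, and the normalized sample gradient aligns with the rank-one sample Hessian. We prove the forms we need. The expansion of a randomly perturbed gradient is standard; see, e.g., \citet{ahn}.

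\textbf{Drift analysis.}
Lemma~\ref{lem:escape} is a version of the exponential-moment argument of \citet{hajek}. It replaces the excursion decomposition.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and the operator norms it induces, and $\bbB(K;s)$ for the closed $s$-neighborhood of a set or point $K$. The vector $\nabla^3F[v,v]$ is the third derivative of $F$ contracted twice with $v$. The tangent space of a submanifold $\cM$ at $z$ is $\cT_z\cM$, and $\nabla_{\cM}$ is the gradient projected orthogonally onto it. Expectation given the past up to time $t$ is denoted by $\bbE_t$. A random variable $N$ is \emph{$\sigma$-sub-Gaussian} if $\bbE e^{\lambda N}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By Hoeffding's lemma \citep{hoeffding}, this holds if $N$ is centered and takes values in an interval of length $2\sigma$.

\section{An Illustrative Example Motivating the Proof}\label{sec:example}

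Consider the loss
\begin{equation}\label{eq:toy}
\cL(u,w)=e^uw^2/2,
\end{equation}
which is minimized on the line $w=0$. Gradient flow conserves $u-w^2/4$, so it converges to $(u-w^2/4,0)$. Let $u$ be bounded and $|w|\le\rho$. A gradient $g$ taken at distance $\rho$ from $(u,w)$ has tangential part $\cO(\rho^2)$ and normal part $\cO(\rho)$. IRE adds $\kappa Pg$ to it, where $P$ projects onto the flat eigenvector $(1,-w+\cO(w^3))$ of the Hessian at $(u,w)$.

\textbf{The length of the IRE term.} We have $Pg=\cO(\rho^2)$. For $\kappa=1/\rho$, the term $\kappa Pg$ can therefore be as long as $g$ itself. Treating it as a small perturbation of SAM, as in \citet[Appendix~E.2.1]{wang}, requires $\kappa\rho$ to lie below a constant that depends on the loss.

\textbf{The direction of the IRE term.} The flat eigenvector makes an angle $\cO(|w|)$ with the line of minimizers. The normal part of $\kappa Pg$ is thus $\cO(|w|\rho)=\cO(\rho^2)$, which is no larger than the error made in linearizing the gradient. So the linearized normal dynamics does not involve $\kappa$. Lemma~\ref{lem:step} proves this for general losses.

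\section{Theoretical Guarantees for IRE on SAMs}

\subsection{Theoretical setups}

The hypotheses are Assumption~5.1 and Setting~E.1 of \citet{wang}.

\begin{assumption}[Manifold of minimizers]\label{ass}
The loss $\cL:\bbR^p\to\bbR$ is $C^4$. Its set of global minimizers $\cM$ is a $C^2$ submanifold of codimension $m\ge1$, on which $\nabla^2\cL$ has rank $m$.
\end{assumption}

Let $P(\theta)$ be the spectral projection of $\nabla^2\cL(\theta)$ for its $p-m$ smallest eigenvalues. For $z\in\cM$, the Hessian is positive semidefinite. Its kernel contains $\cT_z\cM$ because $\nabla\cL$ vanishes on $\cM$, and equals $\cT_z\cM$ by the rank condition. Hence $P(z)$ is the orthogonal projection onto $\cT_z\cM$.

\begin{setting}[Interpolation]\label{set}
Let $\cL=\frac1n\sum_{i=1}^n\cL_i$, where $\cL_i(\theta)=\ell(f_i(\theta),y_i)$ and $\ell,f_i$ are $C^4$. The set of global minimizers is $\cM=\{\theta:f_i(\theta)=y_i\text{ for all }i\}$. The vectors $\nabla f_1,\dots,\nabla f_n$ are linearly independent on $\cM$, and $\ell''(y_i,y_i)>0$, where primes refer to the first argument.
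\end{setting}

In this setting, $\nabla\cL=0$ on $\cM$ and linear independence force $\ell'(y_i,y_i)=0$. So for $z\in\cM$,
\begin{equation}\label{eq:rankone}
\nabla\cL_i(z)=0,\qquad \nabla^2\cL_i(z)=a_i(z)a_i(z)^\top,\qquad a_i:=\sqrt{\ell''(y_i,y_i)}\,\nabla f_i .
\end{equation}
By the implicit function theorem, Assumption~\ref{ass} holds with $m=n$, and the $a_i(z)$ span the normal space.

\textbf{Two-phase algorithms.}
Let $U$ be the set of points from which the gradient flow $\dot\theta=-\nabla\cL(\theta)$ converges to a point of $\cM$, and let $\Phi:U\to\cM$ give the limit. Phase~I runs this flow from a point of $U$ until $\norm{\theta-\Phi(\theta)}$ is as small as required. This leaves $\Phi(\theta)$ unchanged. We then reset the time to $0$. Phase~II makes $T\ge1$ steps
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\big(I+\kappa P(\theta_t)\big)\nabla F_t(\theta_t+\rho v_t),\qquad 0\le\kappa\le1/\rho,
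\end{equation}
with fresh randomness at each step:
\begin{itemize}[leftmargin=2em]
\item \emph{average SAM:} $F_t=\cL$, and $v_t$ is uniform on the unit sphere;
\item \emph{standard SAM:} $F_t=\cL_{i_t}$ with $i_t$ uniform on $\{1,\dots,n\}$, and $v_t=\nabla F_t(\theta_t)/\norm{\nabla F_t(\theta_t)}$.
\end{itemize}
For standard SAM the chain rule gives $v_t=\pm\nabla f_{i_t}(\theta_t)/\norm{\nabla f_{i_t}(\theta_t)}$. When $\nabla F_t(\theta_t)=0$, we define $v_t$ by this formula with the plus sign. The quantities of interest are
\[
z_t:=\Phi(\theta_t),\qquad r_t:=\norm{\theta_t-z_t},\qquad G(z):=\nabla_{\cM}\Tr\big[\nabla^2\cL(z)/2\big].
\]

\textbf{Constants.}
The constants of \citet{wang} are defined near a compact set $K\subset\cM$, and their proofs take the trajectory to remain there (see their Lemmas~D.1 and~E.3). We make this convention explicit. Fix any compact $K\subset\cM$ containing $z_0$, and put
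\[
\tau_K:=\inf\{t:z_t\notin K\},\qquad
\cE_R:=\{\theta_t\in U\text{ and }r_t\le R\text{ for all }t\le T\wedge\tau_K\}.
\]
If $\cM$ is compact, take $K=\cM$, and no stopping occurs. Otherwise the constants must in general depend on the region visited (Example~\ref{ex:K}). For standard SAM, Proposition~\ref{prop:K} removes the stopping on every fixed horizon of the effective dynamics.

Let $\mu>0$ be the minimum of the $m$-th largest eigenvalue of $\nabla^2\cL$ on $\cM\cap\bbB(K;1)$. Let $\beta\ge\mu$ bound the derivatives of orders $2,3,4$ of $\cL$ on $\bbB(K;1)$, and those of the $\cL_i$ in Setting~\ref{set}. The constants in the two theorems and their proofs depend only on $\mu$, $\beta$ and, for standard SAM, a Lipschitz constant of the maps $\nabla f_i/\norm{\nabla f_i}$ near $K$.

\subsection{Theoretical results}

We state both results for a general radius $R$, and then specialize to the radii of \citet{wang}. As in their proofs, a hypothesis such as $\eta=\cO(1)$ means that $\eta$ lies below a sufficiently small constant.

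\subsubsection{IRE on average SAM: A corrected remainder}\label{sec:avg}

Let $\omega$ be the modulus of continuity of $\nabla^4\cL$ on $\bbB(K;1)$, so that $\omega\le2\beta$.

\begin{theorem}[IRE on average SAM]\label{thm:avg}
Under Assumption~\ref{ass}, there are constants $C_0,c>0$ with the following property. If $0\le\kappa\le1/\rho$, $\;C_0\rho(\sqrt\eta+\rho)\le R\le\rho$ and $r_0\le R/2$, then
\[
\bbP(\cE_R)\ge1-T\exp\big(-cpR^2/(\eta\rho^2)\big).
\]
Whenever $z_t\in K$ and $r_t\le R$,
\[
\bbE_t[z_{t+1}]=z_t-\frac{(1+\kappa)\eta\rho^2}{p}\,G(z_t)+\cO\Big(\eta\rho R+\kappa\eta\big(R^2+\rho^3\omega(\rho)\big)\Big).
\]
\end{theorem}

Theorem~5.5 of \citet{wang} assumes $\rho=\cO(\sqrt\eta)$ and $r_0=\cO(\sqrt\eta\rho)$. Take $R=A\sqrt\eta\rho$ with a large constant $A$, which is admissible for small $\eta$. The failure probability is then $Te^{-\Omega(p)}$, within their bound $T^2\exp(-\Omega(1/(\eta+p^{-1})))$. The remainder is
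\begin{equation}\label{eq:corrected}
\cO\big(\eta^{3/2}\rho^2+\kappa\eta^2\rho^2+\kappa\eta\rho^3\omega(\rho)\big).
\end{equation}
Their statement has only the first term. It is correct when $\kappa(\sqrt\eta+\omega(\rho))=\cO(1)$, for instance when $\rho=\Theta(\sqrt\eta)$ and $\cL$ is $C^5$. Examples~\ref{ex:one} and~\ref{ex:two} show that the other two terms are needed in general. In every case \eqref{eq:corrected} is $\cO(\sqrt\eta)\cdot(1+\kappa)\eta\rho^2$, so the acceleration they claim stands. Theorem~\ref{thm:avg} is proved in Appendix~\ref{app:avg}.

\subsubsection{IRE on standard SAM: The main theorem}\label{sec:std}

\begin{theorem}[IRE on standard SAM]\label{thm:std}
Under Setting~\ref{set}, there are constants $C_0,c>0$ with the following property. If $0\le\kappa\le1/\rho$, $\;\rho\le1/C_0$, $\;C_0\eta\rho\le R\le\rho$ and $r_0\le R/2$, then
\[
\bbP(\cE_R)\ge1-T\exp\big(-cR/(\eta\rho)\big).
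\]
Whenever $z_t\in K$ and $r_t\le R$,
\[
\bbE_t[z_{t+1}]=z_t-(1+\kappa)\eta\rho^2\,G(z_t)+\cO\big((1+\kappa)\eta\rho(\rho^2+R)\big).
\]
\end{theorem}

Theorem~5.6 of \citet{wang} fixes $\alpha\in[0,1)$ and ends Phase~I when $r_0\le A_0\eta^{1-\alpha}\rho$ for a constant $A_0$. Take $R=A\eta^{1-\alpha}\rho$ with $A=\max\{2A_0,C_0\}$, which is admissible for small $\eta$. We obtain
\[
\norm{\theta_t-\Phi(\theta_t)}=\cO(\eta^{1-\alpha}\rho)\qquad\text{and the remainder}\qquad \cO\big((1+\kappa)\eta\rho^2(\rho+\eta^{1-\alpha})\big),
\]
with probability at least $1-T\exp(-\Omega(\eta^{-\alpha}))$. This is their theorem, with $T$ in place of $T^2$. It covers all $\kappa\le1/\rho$ and assumes no relation between $\eta$ and $\rho$. The proof is in Appendix~\ref{app:std}.

\section{Conclusion}

Near the minimizers, IRE multiplies the tangential drift of SAM by $1+\kappa$ and leaves the linearized normal dynamics unchanged. Both facts come from one Taylor expansion, and together they give the guarantees for both versions of SAM. Like the original analysis, ours uses the exact spectral projection. It does not cover the diagonal approximation used in practice, whose range need not be close to the tangent space.

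\appendix
\bigskip
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Preliminary Lemmas}\label{app:prelim}

\begin{lemma}[Linearizing $P$ and $\Phi$]\label{lem:phi}
Let $z\in K$ and $Q=P(z)$, and let $s$ be below a small constant. Then $\bbB(z;s)\subset U$, and for $\theta,\theta'\in\bbB(z;s)$,
\[
P(\theta)=Q+\cO(s),\qquad \Phi(\theta')-\Phi(\theta)=Q(\theta'-\theta)+\cO\big(s\norm{\theta'-\theta}\big).
\]
\end{lemma}

\begin{proof}
\underline{Step I. The projection.} Put $s_1=\mu/(4\beta)$. On $\bbB(z;s_1)$, the eigenvalues of $\nabla^2\cL$ are within $\mu/4$ of those at $z$, by Weyl's inequality. So $P(\theta)=\frac1{2\pi\mathrm{i}}\oint_{|\zeta|=\mu/2}(\zeta-\nabla^2\cL(\theta))^{-1}d\zeta$ there, and the resolvent has norm at most $4/\mu$. By the resolvent identity, $P$ is $(8\beta/\mu)$-Lipschitz on this ball.

\underline{Step II. The flow.} Let $\phi_t$ be the gradient flow from $\theta$, and let $d_t=\dist(\phi_t,\cM)$. While $\phi_t\in\bbB(z;s_1)$, any nearest point $q\in\cM$ lies in $\bbB(K;1)$, and $\phi_t-q$ is normal to $\cM$ at $q$. Taylor's formula at $q$ gives
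\[
\ip{\phi_t-q}{\nabla\cL(\phi_t)}\ge\mu d_t^2/2,\qquad \norm{\nabla\cL(\phi_t)}\le\beta d_t .
\]
Since $d_{t'}\le\norm{\phi_{t'}-q}$ with equality at $t'=t$, the upper right derivative of $d_t^2$ is at most $-\mu d_t^2$. Hence $d_t\le se^{-\mu t/2}$, and the speed of the flow is at most $\beta se^{-\mu t/2}$. For small $s$ the flow therefore never leaves $\bbB(z;s_1)$. It converges to a point $\Phi(\theta)\in\cM$, and $\norm{\phi_t-\Phi(\theta)}=\cO(se^{-\mu t/2})$.

\underline{Step III. The Jacobian.} Write $\nabla^2\cL(\phi_t)=\bar H+E_t$ with $\bar H=\nabla^2\cL(\Phi(\theta))\succeq0$. By Step~II, $\int_0^\infty\norm{E_t}dt=\cO(s)$. The Jacobian $J_t=\partial\phi_t/\partial\theta$ solves $\dot J_t=-(\bar H+E_t)J_t$, so
\[
J_t=e^{-t\bar H}-\int_0^te^{-(t-t')\bar H}E_{t'}J_{t'}\,dt'.
\]
The exponentials have norm at most $1$, so Gr\"onwall's inequality gives $J_t=\cO(1)$, and the integral is $\cO(s)$. Also $e^{-t\bar H}$ is within $e^{-\mu t}$ of $P(\Phi(\theta))$, which is $Q+\cO(s)$ by Step~I. Thus $J_t=Q+\cO(s+e^{-\mu t})$, uniformly in the starting point in $\bbB(z;s)$. Integrate over the segment from $\theta$ to $\theta'$ and let $t\to\infty$.
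\end{proof}

\textbf{Proof notations.} For a single step of \eqref{eq:update}, we drop the index $t$ and mark time $t+1$ by a superscript $+$. We write
\[
x=\theta-z,\quad P=P(\theta),\quad Q=P(z),\quad H=\nabla^2\cL(z),\quad S=\nabla^2F(z),\quad g=\nabla F(\theta+\rho v).
\]
For both algorithms, $\nabla F(z)=0$, $S\succeq0$, $QS=0$ and $\bbE_tS=H$; for standard SAM this follows from \eqref{eq:rankone}.

\begin{lemma}[One step of SAM-IRE]\label{lem:step}
Let $\eta,\rho$ be below a small constant, and let $z\in K$ and $r=\norm x\le\rho$. Then $\theta^+\in U$, $\;x^\top Hx\ge\mu r^2/2$, and
\begin{align}
Qg,\ Pg&=\tfrac12\rho^2Q\nabla^3F(z)[v,v]+\cO(\rho r+\rho^3),\label{eq:g}\\
z^+&=z-\eta Q(g+\kappa Pg)+\cO(\eta\rho r+\eta^2\rho^2),\label{eq:z}\\
x^+&=x-\eta S(x+\rho v)+\cO(\eta\rho^2).\label{eq:x}
\end{align}
\end{lemma}

\begin{proof}
Since $\Phi(\theta)=\Phi(z)$, Lemma~\ref{lem:phi} gives $Qx=\cO(r^2)$. Hence $x^\top Hx\ge\mu(r^2-\norm{Qx}^2)\ge\mu r^2/2$. Taylor's formula at $z$ reads
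\[
g=S(x+\rho v)+\tfrac12\rho^2\nabla^3F(z)[v,v]+\cO(\rho r+\rho^3).
\]
In particular $g=\cO(\rho)$. As $QS=0$ and $P-Q=\cO(r)$, we get \eqref{eq:g}.

Thus $Pg=\cO(\rho^2)$, and the step $\Delta=-\eta(g+\kappa Pg)$ is $\cO(\eta\rho)$. Lemma~\ref{lem:phi} with $s=r+\norm\Delta$ gives $\theta^+\in U$ and \eqref{eq:z}. Subtracting \eqref{eq:z} from $\theta^+=\theta+\Delta$ leaves $x^+=x+(I-Q)\Delta+\cO(\eta\rho^2)$. Finally, $(I-Q)g=S(x+\rho v)+\cO(\rho^2)$, and since $P^2=P$,
\[
\kappa(I-Q)Pg=\kappa(P-Q)Pg=\cO(\kappa r\rho^2)=\cO(\rho^2).
\]
This proves \eqref{eq:x}.
\end{proof}

By \eqref{eq:x}, $x^+-x=\cO(\eta\rho)$. Taking norms and squared norms in \eqref{eq:x} gives, for a constant $C$,
\begin{equation}\label{eq:r}
r^+\le r+C\eta\rho,\qquad (r^+)^2-r^2\le-2\eta\,x^\top Sx-2\eta\rho\ip{Sx}{v}+C\eta\rho^2(r+\eta).
\end{equation}
The hypotheses of either theorem imply $\eta,\rho\le1/C_0$ and $\eta\rho\le R/C_0$ when $C_0\ge1$. We take $C_0$ large enough that Lemma~\ref{lem:step} applies and $C\eta\rho\le R/4$.

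\begin{lemma}[Escape probability]\label{lem:escape}
Assume the hypotheses of either theorem, and let $\delta,\sigma>0$. Suppose that whenever $z\in K$ and $R/2<r\le R$, we have $(r^+)^2-r^2\le-\delta+N$, where $N$ is $\sigma$-sub-Gaussian given the past. Then $\bbP(\cE_R)\ge1-T\exp\big(-7\delta R^2/(8\sigma^2)\big)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $z_t\notin K$ or $r_t>R$. By Lemma~\ref{lem:step}, $\theta_t\in U$ for $t\le\tau$. Put
\[
\lambda=2\delta/\sigma^2,\qquad W_t=\exp(\lambda r_{t\wedge\tau}^2),\qquad B=\exp(9\lambda R^2/16).
\]
If $t<\tau$ and $r_t\le R/2$, then $r_{t+1}\le3R/4$, so $W_{t+1}\le B$. In particular $W_1\le B$. If $t<\tau$ and $r_t>R/2$, then $\bbE_tW_{t+1}\le W_te^{-\lambda\delta+\lambda^2\sigma^2/2}=W_t$. If $t\ge\tau$, then $W_{t+1}=W_t$. So $\bbE_tW_{t+1}\le W_t+B$ in all cases, and $\bbE W_T\le TB$. Outside $\cE_R$ we have $W_T>e^{\lambda R^2}$, and Markov's inequality finishes the proof.
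\end{proof}

\section{Proofs in Section~\ref{sec:avg}}\label{app:avg}

\subsection{Proof of staying near the minimizers}

Here $S=H$. Let $z\in K$ and $R/2<r\le R$. In \eqref{eq:r}, we have $2\eta\,x^\top Hx\ge\mu\eta R^2/4$. The last term is at most $C(C_0^{-1}+C_0^{-2})\eta R^2\le\mu\eta R^2/8$ for large $C_0$. Hence
\[
(r^+)^2-r^2\le-\mu\eta R^2/8-2\eta\rho\ip{Hx}{v}.
\]
Write $v=\xi/\norm\xi$ with $\xi$ standard Gaussian. Since $\norm\xi$ is independent of $v$ and $\bbE\norm\xi^{2k}\ge p^k$, we have $\bbE\ip av^{2k}\le p^{-k}\bbE\ip a\xi^{2k}$ for every vector $a$. The odd moments vanish, so $\ip av$ is $(\norm a/\sqrt p)$-sub-Gaussian. Lemma~\ref{lem:escape} with $\delta=\mu\eta R^2/8$ and $\sigma=2\beta\eta\rho R/\sqrt p$ gives the probability bound.

\subsection{Proof of the effective dynamics}

Expand $g=\nabla\cL(\theta+\rho v)$ to third order in $\rho$. The odd terms have mean zero, $\bbE vv^\top=I/p$, and $\nabla^3\cL(\theta)=\nabla^3\cL(z)+\cO(r)$. Therefore
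\begin{equation}\label{eq:gbar}
\bar g:=\bbE_tg=\nabla\cL(\theta)+\frac{\rho^2}{2p}\nabla\Tr\nabla^2\cL(z)+\cO\big(\rho^2r+\rho^3\omega(\rho)\big).
\end{equation}
Here $\nabla\cL(\theta)=Hx+\cO(R^2)$, and $\bar g=\cO(R)$ because $\rho^2\le R$. Since $QH=0$ and $P-Q=\cO(R)$, both $Q\bar g$ and $QP\bar g$ equal $\rho^2G(z)/p+\cO(R^2+\rho^3\omega(\rho))$. Take expectations in \eqref{eq:z}. The errors without a factor $\kappa$ are $\cO(\eta\rho R)$, because $\eta\rho,\rho^2\le R\le\rho$. This proves Theorem~\ref{thm:avg}.\qed

\section{Proofs in Section~\ref{sec:std}}\label{app:std}

\subsection{Proof of staying near the minimizers}

Let $z\in K$ and $R/2<r\le R$, and put $Y=\norm{Sx}\in[0,\beta R]$. We have $\nabla F(\theta)=Sx+\cO(r^2)$ and $\ip{\nabla F(\theta)}{v}=\norm{\nabla F(\theta)}$. Hence $\ip{Sx}{v}=Y+\cO(r^2)$. By Jensen's inequality and Lemma~\ref{lem:step},
\[
\bbE_tY\ge\norm{Hx}\ge\mu r/2\ge\mu R/4 .
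\]
Now use $S\succeq0$ and $r^2\le\rho R$ in \eqref{eq:r}. For large $C_0$,
\[
(r^+)^2-r^2\le-2\eta\rho Y+\cO\big(\eta\rho(\rho R+\eta\rho)\big)\le-\mu\eta\rho R/4-2\eta\rho(Y-\bbE_tY),
\]
because $\rho R+\eta\rho\le2R/C_0$. By Hoeffding's lemma, the last term is $(\beta\eta\rho R)$-sub-Gaussian. Lemma~\ref{lem:escape} with $\delta=\mu\eta\rho R/4$ and $\sigma=\beta\eta\rho R$ gives the probability bound.

\subsection{Proof of the effective dynamics}

Let $F=\cL_i$, $a=a_i(z)$ and $e=a/\norm a$, so that $v=\pm e+\cO(r)$. Differentiate \eqref{eq:rankone} along a curve in $\cM$ with velocity $b\in\cT_z\cM$:
\[
\nabla^3\cL_i(z)[b]=\dot aa^\top+a\dot a^\top .
\]
The trace of this matrix and its quadratic form at $e$ both equal $2\ip a{\dot a}$. Since $b$ is an arbitrary tangent vector and $\nabla^3\cL_i$ is symmetric, $Q\nabla^3\cL_i(z)[e,e]=\nabla_{\cM}\Tr\nabla^2\cL_i(z)$. Insert this into \eqref{eq:g} and then \eqref{eq:z}. As $r,\eta\rho\le R$, we get
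\begin{equation}\label{eq:path}
z^+=z-(1+\kappa)\eta\rho^2\,\nabla_{\cM}\Tr\big[\nabla^2\cL_i(z)/2\big]+\cO\big((1+\kappa)\eta\rho(\rho^2+R)\big).
\end{equation}
Averaging over $i$ proves Theorem~\ref{thm:std}.\qed

\section{Complements on the Statements}

This appendix justifies the form of the two theorems. It is not used in their proofs. In the examples, $\theta=(u,w)\in\bbR^2$ and $\cM=\{w=0\}$.

\subsection{The remainder for average SAM}

In both examples the bound $\cO(\eta^{3/2}\rho^2)$ fails at the first step of Phase~II.

\begin{example}[The term $\kappa\eta^2\rho^2$]\label{ex:one}
Take the loss \eqref{eq:toy}, with $\rho=\eta$ and $\kappa=1/\rho$. Gradient flow from $(1/4,1)$ follows the curve $(w^2/4,w)$ towards $z_0=0$. Stop it at $w=\sqrt\eta\rho$. The eigenvector in Section~\ref{sec:example} gives $QP\nabla\cL(\theta_0)=(-w^2/2+\cO(w^4),0)$, while $Q\nabla\cL(\theta_0)=\cO(w^2)$ and $\omega(\rho)=\cO(\rho)$. By \eqref{eq:z} and \eqref{eq:gbar}, the remainder has norm
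\[
\kappa\eta w^2/2+\cO(\eta^{7/2})=\eta^3/2+\cO(\eta^{7/2}).
\]
The first and third terms of \eqref{eq:corrected} are only $\cO(\eta^{7/2})$.
\end{example}

\begin{example}[The term $\kappa\eta\rho^3\omega(\rho)$]\label{ex:two}
Take $\cL=\frac12w^2\exp(u\norm\theta^{3/2})$. Near $0$, the derivatives of order $k\le4$ of $\cL-w^2/2$ are $\cO(\norm\theta^{9/2-k})$. So Assumption~\ref{ass} holds and $G(0)=0$. Also $\partial_u\cL\ge\frac14w^2\norm\theta^{3/2}$ near $0$. Let $\theta_0=0$, $\eta=\rho^2$ and $\kappa=1/\rho$. Then $P=Q$ and $\norm{Q\bar g}\ge\rho^{7/2}/8$. By \eqref{eq:z}, the remainder has norm at least $\rho^{9/2}/8-\cO(\rho^6)$. The first two terms of \eqref{eq:corrected} are only $\cO(\rho^5)$.
\end{example}

\subsection{The role of the compact set}

\begin{example}[The constants depend on $K$]\label{ex:K}
Take $n=1$, the loss $\ell(\hat y,y)=(\hat y-y)^2/2$, the label $y_1=0$, and $f_1=w\exp(-u+e^{3u}w)$. Then $\cL=\frac12e^{-2u}w^2+e^uw^3+\cO(w^4)$ locally, and $G(u,0)=(-e^{-2u},0)$. Standard SAM is deterministic here. Let $\theta_0=0$, $\kappa=0$, $\eta=\rho^4$ and $R=\rho^3$, which corresponds to $\alpha=1/2$.

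Fix $u_*>0$, let $K=[0,u_*+1]\times\{0\}$, and let $\rho\to0$. By Theorem~\ref{thm:std}, $z_t$ moves right by $\Theta(\rho^6)$ per step, and reaches a point $(u,0)\in K$ with $u\ge u_*$ within $T=\cO(\rho^{-6})$ steps. On this horizon, $T^2\exp(-\Omega(\eta^{-1/2}))\to0$. At that point $\theta+\rho v=(u,\pm\rho)+\cO(\rho^3)$, so by \eqref{eq:z} the remainder has norm $e^u\eta\rho^3+\cO(\eta\rho^4)$. Since $u_*$ is arbitrary, the bound $\cO(\eta\rho^3)$ cannot hold with a constant independent of the region visited.
\end{example}

\begin{proposition}[No exit on a fixed effective horizon]\label{prop:K}
For standard SAM, fix $z_0$, $\alpha\in[0,1)$ and $\bar T>0$, and put $h=(1+\kappa)\eta\rho^2$. There is a compact $K$, depending only on $\cL$, $z_0$ and $\bar T$, with the following property. If $R=A\eta^{1-\alpha}\rho$ as in Section~\ref{sec:std}, $T\le\bar T/h$, and $\eta,\rho$ are small, then
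\[
\bbP\big(\cE_R\cap\{\tau_K>T\}\big)\ge1-T\exp(-\Omega(\eta^{-\alpha})).
\]
The constants here may also depend on $p$, $\alpha$ and $\bar T$.
\end{proposition}

\begin{proof}
The field $G$ is Lipschitz on compact subsets of $\cM$, by Step~I of Lemma~\ref{lem:phi}. Let $\dot Z=-G(Z)$ with $Z(0)=z_0$. The trace of the Hessian is nonnegative on $\cM$, so $\int\|\dot Z\|^2\le\Tr\nabla^2\cL(z_0)$. Hence $Z$ exists on $[0,\bar T]$ and stays within $D=(\bar T\Tr\nabla^2\cL(z_0))^{1/2}$ of $z_0$. Take $K=\cM\cap\bbB(z_0;D+1)$.

Let $\tau$ be as in Lemma~\ref{lem:escape}, and let $\epsilon=\rho+R/\rho$. For $t<\tau$, \eqref{eq:path} gives $z_{t+1}=z_t-hG(z_t)+N_t+\cO(h\epsilon)$, where the $N_t$ are martingale differences of norm $\cO(h)$. Fix $\gamma>0$. Apply the maximal Azuma--Hoeffding inequality to each coordinate. It shows that the partial sums of the $N_t$ up to time $T\wedge\tau$ have norm at most $\gamma$, except with probability $2p\exp(-\Omega(1/h))$.

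Outside this event, the discrete Gr\"onwall inequality gives $\norm{z_t-Z(th)}=\cO(\gamma+\epsilon+h)$ for $t\le T\wedge\tau$. Choose $\gamma$ and then $\eta,\rho$ so that this is below $1$. Then $z_t\in K$ for all $t\le T\wedge\tau$, so $\cE_R$ implies $\tau_K>T$. Since $h\le2\eta\rho$, the exceptional probability is absorbed into the bound of Theorem~\ref{thm:std} by halving $c$.
\end{proof}

\end{document}
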